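\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\cS}{\mathfrak{S}}
\newcommand{\cL}{\mathfrak{L}}
\newcommand{\cG}{\mathfrak{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title{\bf Sharp Rates for Bayesian Projected Calibration at Prior-Typical Systems without Curvature Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

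\begin{document}
\maketitle

\begin{abstract}
Bayesian projected calibration fits a Gaussian process to a physical system and projects each posterior draw onto a computer model. Its $\sqrt n$-theory assumes a unique interior projection with a positive definite Hessian. We study how far these assumptions can be removed when the system is typical for the prior. The setting is a uniform design on $[0,1]^p$, Gaussian errors, and a Mat\'ern prior of roughness $\alpha>p/2$. The loss is the $L_2$-error of the calibrated model. For computer models whose outputs are bounded in the Sobolev space of order $\beta$, we find two thresholds. With an arbitrary compact parameter space, a Bernstein--von Mises theorem holds at prior-almost every system if $\beta>\alpha+p$, and the worst prior-averaged rate is $n^{-\beta/(2\alpha+2p)}$ if $\beta<\alpha+p$. With Lipschitz dependence on finitely many parameters, the threshold is $\alpha+p/2$, and the worst rate at or below it is $(\log n/n)^{\beta/(2\alpha+p)}$. The logarithm disappears if the Lipschitz condition holds in the Sobolev norm. The projected posterior attains these rates. Given any faster rate, we construct a fixed one-parameter model for which every estimator misses that rate along a subsequence, at almost every system in a set of prior probability close to one.
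\end{abstract}

\section{Introduction}\label{sec:intro}

A computer model rarely reproduces the physical system that it was built to describe. Calibration therefore seeks the parameter at which the model comes closest to the system. Formally, one observes
\[
y_i=\eta_0(x_i)+e_i,\qquad i=1,\ldots,n,
\]
and estimates the point of the family $\{y^s(\cdot,\theta):\theta\in\Theta\}$ that is nearest to $\eta_0$ in $L_2$. The statistical treatment of imperfect models goes back to \citet{KO}, and this definition of the target is due to \citet{TW}.

\citet{XX} proposed to place a Mat\'ern Gaussian process prior on the system and to project its posterior draws onto the computer model. They proved a Bernstein--von Mises (BvM) theorem for the resulting posterior under two kinds of assumptions. The first kind is geometric: the projection is unique, is interior, and has a positive definite Hessian. These conditions involve the unknown system, so they cannot in general be checked from the code. The second kind concerns the code alone. In particular, the gradient $\partial y^s/\partial\theta$ must be bounded in the reproducing kernel Hilbert space (RKHS) of the prior. Other $\sqrt n$-results for calibration appear in \citet{TW}, \citet{WSL}, \citet{Tuo}, \citet{ZW} and \citet{LZT}. As far as we know, all such results require a finite-dimensional parameter and a nonsingular Hessian.

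There is reason to hope that the geometric conditions are unnecessary outside a negligible set of systems. Random objective functions tend to have unique minimizers \citep{KP,Cox}. In Euclidean space, the projection onto any closed set is differentiable almost everywhere \citep{Asp}, a fact used for nonlinear least squares by \citet{HS}. Misspecification can even reduce the risk of a projection estimator \citep{FG}. However, projections in Hilbert space can be nondifferentiable even for convex sets \citep{FP}. Moreover, the system is learned at a rate slower than $n^{-1/2}$, so differentiability alone would not give a $\sqrt n$-limit.

We show that the answer depends on the smoothness of the model outputs as functions of $x$. In the setting of Section~\ref{sec:form}, with a Mat\'ern prior of roughness $\alpha>p/2$, the results are as follows.
\begin{itemize}
\item[a)] \textbf{Lower bounds.} For each $\beta<\alpha+p/2$ there is a one-parameter model, infinitely differentiable in $\theta$ as a map into the Sobolev space $H^\beta$, for which no estimator of the calibrated model is $\sqrt n$-consistent. The failure occurs on a set of systems of prior probability close to one. Since the RKHS is $H^{\alpha+p/2}$, the smoothness in the gradient condition of \citet{XX} cannot be lowered once the geometric conditions are dropped. For models that are merely continuous in $\theta$, such examples exist for every $\beta<\alpha+p$.
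\item[b)] \textbf{Exact rates.} Below these thresholds we find the worst prior-averaged rate in each of three model classes, including the logarithmic factor. The unmodified projected posterior attains it without knowledge of $\beta$.
\item[c)] \textbf{Asymptotic normality.} Above the thresholds, a BvM theorem holds for the calibrated model at prior-almost every system. No condition on uniqueness, the boundary, or the Hessian is needed. For $\beta>\alpha+p$ the parameter may be infinite-dimensional.
\end{itemize}

Several ideas in the proofs are borrowed. The convex potential of a projection is used as in \citet{Asp} and \citet{HS}. Bounding the curvature of a Gaussian-smoothed maximum by a Gaussian width is an idea from online learning \citep{ALST}. The instability of Gaussian maximizers, and its connection with hypercontractivity, is a theme of \citet{Cha}. Statements that hold for almost every truth under the prior are in the tradition of Doob's theorem; see \citet[Section~7]{RBGK} for a $\sqrt n$-version that presupposes a $\sqrt n$-consistent estimator.

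Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} constructs the least favorable models. Section~\ref{sec:disc} discusses what remains open. The proofs of the theorems are in the Appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{Background}

Let $\Omega=[0,1]^p$. The design points $x_i$ are independent and uniform on $\Omega$. The errors $e_i$ are independent $\mathrm N(0,\sigma^2)$ variables, independent of the design, with $\sigma>0$ known. Write $\Dn=(x_i,y_i)_{i=1}^n$, and let $\Prob_0$ be its law under $\eta_0$. The norm and inner product of $L_2=L_2(\Omega)$ are $\|\cdot\|$ and $\ip\cdot\cdot$, and $H^\beta$ is the $L_2$-Sobolev space of order $\beta$ on $\Omega$.

The prior $\Pi$ is the mean-zero Mat\'ern process with roughness $\alpha>p/2$ and fixed range and scale. Its RKHS $\HH$ equals $H^\mu$ with an equivalent norm, where
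\[
\mu=\alpha+p/2 .
\]
Let $(\kappa_j^2,\phi_j)_{j\ge1}$ be the eigenvalues, in nonincreasing order, and the $L_2$-orthonormal eigenfunctions of the prior covariance. With $v_j=\ip v{\phi_j}$, we have $\|v\|_\HH^2=\sum_jv_j^2/\kappa_j^2$. A prior draw is $\sum_j\kappa_jZ_j\phi_j$, where the $Z_j$ are independent standard normal variables. The posterior mean is denoted by $\widetilde\eta$.

A \emph{computer model} is a continuous map $\theta\mapsto y^s(\cdot,\theta)$ from a compact metric space $\Theta$ into $L_2$. Its range is denoted by $\K$. Let $\theta^*_\eta$ be any Borel selection of a minimizer of $\|\eta-y^s(\cdot,\theta)\|$, and call
\[
m(\eta)=y^s(\cdot,\theta_\eta^*)
\]
the \emph{calibrated model}. Bayesian projected calibration reports the law of $\theta^*_\eta$, and hence of $m(\eta)$, under $\Pi(\cdot\mid\Dn)$.

\citet{XX} assume that $\theta_\eta^*$ is unique and interior for $\eta$ near $\eta_0$ (their condition A1), that $\K$ is bounded (A2), and that the Hessian $V_\eta$ of the squared distance is positive definite for $\eta$ near $\eta_0$ (A3). Their condition A4 requires first $\theta$-derivatives bounded in $\HH$ and Lipschitz second $\theta$-derivatives.

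\subsection{Three Classes of Computer Models}

We take $m(\eta_0)$ as the target. It is uniquely determined for $\Pi$-almost every $\eta_0$ (Lemma~\ref{lem:pot}), whether or not $\theta$ is identifiable. For $\beta>0$, define classes $\cS_\beta\subset\cL_\beta\subset\cG_\beta$ as follows.
\begin{itemize}
\item $\cG_\beta$ consists of all computer models with $\sup_\theta\|y^s(\cdot,\theta)\|_{H^\beta}<\infty$.
\item $\cL_\beta$ consists of the models in $\cG_\beta$ for which $\Theta\subset\R^q$ for some $q$, and $\theta\mapsto y^s(\cdot,\theta)$ is Lipschitz into $L_2$.
\item $\cS_\beta$ consists of the models in $\cL_\beta$ that are Lipschitz into $H^\beta$.
\end{itemize}
We attach a rate $\eps_n$ to each class:
\begin{equation}\label{eq:rates}
\eps_n=
\begin{cases}
n^{-\beta/(2\alpha+p)}&\text{for }\cS_\beta,\quad 0<\beta\le\alpha+p/2,\\
(\log n/n)^{\beta/(2\alpha+p)}&\text{for }\cL_\beta,\quad 0<\beta\le\alpha+p/2,\\
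n^{-\beta/(2\alpha+2p)}&\text{for }\cG_\beta,\quad 0<\beta<\alpha+p.
\end{cases}
\end{equation}

These rates are governed by Gaussian width in $\HH$. For $v\in\HH$ put $U(v)=\sum_jZ_jv_j/\kappa_j$. For $S\subset\HH$ put
\[
w(S)=\sup\Big\{\E\max_{v\in S'}|U(v)|:\ S'\subset S\text{ finite}\Big\}.
\]
Let $Q_d$ be the orthogonal projection onto $E_d=\mathrm{span}(\phi_1,\ldots,\phi_d)$, with $Q_0=0$, and let $Q_d^\perp=I-Q_d$.

\section{Theoretical Properties}\label{sec:theory}

We begin with the lower bound. An estimator may be randomized, and may depend on the computer model and on $\Pi$. In particular, it may be a draw from any posterior distribution.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix a class and a value of $\beta$ in \eqref{eq:rates}, a number $\delta\in(0,1)$, and a positive sequence $\omega_n\to0$. There exist a computer model in that class with $\Theta=[0,1]$, a half-space $\mathcal O\subset L_2$ with $\Pi(\mathcal O)\ge1-\delta$, and sample sizes $n_l\to\infty$ with the following property. For every sequence of estimators $\widehat m_n$,
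\[
\lim_{l\to\infty}\Prob_0\big(\|\widehat m_{n_l}-m(\eta_0)\|>\omega_{n_l}\eps_{n_l}\big)=1
\quad\text{for $\Pi$-almost every }\eta_0\in\mathcal O .
\]
For the class $\cS_\beta$, the model is infinitely differentiable as a map from $[0,1]$ into $H^\beta$. If $\Theta$ is allowed to be a compact subset of $[0,1]$, then $\mathcal O$ can be replaced by $L_2$.
\end{theorem}

The model does not depend on $n$ or on the estimator, although the null set may depend on the estimator. In the two Lipschitz classes, the bound also applies to the parameter: take $\widehat m_n=y^s(\cdot,\widehat\theta_n)$.

Next we show that the projected posterior attains these rates. Define its prior-averaged risk by
\[
R_n=\int\E_0\Big[\int\|m(\eta)-m(\eta_0)\|\,\Pi(\mathrm d\eta\mid\Dn)\Big]\Pi(\mathrm d\eta_0).
\]

\begin{theorem}[Upper Bound]\label{thm:upper}
For every computer model, and every $L_2$-orthogonal projection $P$ onto a finite-dimensional subspace of $\HH$,
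\begin{equation}\label{eq:oracle}
R_n\le C\Big\{\frac{\sigma\,w(P\K)}{\sqrt n}+\sup_{v\in\K}\|v-Pv\|
+\mathrm{diam}(\K)\exp\big(-cn^{(2\alpha-p)/(2\alpha+p)}\big)\Big\},
\end{equation}
where $C,c>0$ do not depend on $n$, $P$ or the model. Consequently:
\begin{itemize}
\item[(i)] $R_n=O(\eps_n)$ for every model in a class listed in \eqref{eq:rates};
\item[(ii)] $R_n=O(n^{-1/2})$ in $\cL_\beta$ for $\beta>\alpha+p/2$, and in $\cG_\beta$ for $\beta>\alpha+p$;
\item[(iii)] $R_n=O(n^{-1/2}\log n)$ in $\cG_{\alpha+p}$.
\end{itemize}
The implied constants depend on the model only through its $H^\beta$-bound and, in the Lipschitz classes, its Lipschitz constant and the dimension and diameter of $\Theta$.
\end{theorem}

For the limit distribution we use one condition, which involves only the computer model and the prior. Let $\K^\circ=\{v-v':v,v'\in\K\}$.
\begin{itemize}
\item[(W)] $\K^\circ\subset\HH$, and $w_d:=w(Q_d^\perp\K^\circ)\to0$ as $d\to\infty$.
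\end{itemize}
Condition (W) holds in $\cS_\beta$ for $\beta\ge\alpha+p/2$, in $\cL_\beta$ for $\beta>\alpha+p/2$, and in $\cG_\beta$ for $\beta>\alpha+p$ (Lemma~\ref{lem:W}). For convex $\Theta\subset\R^q$, it also follows from the gradient bound in A4 alone.

\begin{theorem}[Asymptotic Normality]\label{thm:bvm}
Suppose that \textup{(W)} holds. For $\Pi$-almost every $\eta_0$ there is a positive semidefinite trace-class operator $A=A(\eta_0)$ on $L_2$ such that, under $\Prob_0$,
\[
\sqrt n\{m(\widetilde\eta)-m(\eta_0)\}\to\mathrm N(0,\sigma^2A^2)\quad\text{in distribution in }L_2,
\]
and
\[
d_{\mathrm{BL}}\Big(\Pi\big(\sqrt n\{m(\eta)-m(\widetilde\eta)\}\in\cdot\mid\Dn\big),\ \mathrm N(0,\sigma^2A^2)\Big)=o_{\Prob_0}(1).
\]
Here $d_{\mathrm{BL}}$ is the bounded Lipschitz distance between laws on $L_2$.
\end{theorem}

For example, let $\K$ be the unit ball of $H^\beta$ with $\beta>\alpha+p$. Over systems that belong to $\K$, the minimax rate is the nonparametric rate $n^{-\beta/(2\beta+p)}$. For almost every system, however, the projection onto this ball, or onto any fixed closed subset of it, is learned at rate $n^{-1/2}$ in $L_2$.

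Call a class \emph{regular} if, for each of its models and $\Pi$-almost every $\eta_0$,
\[
\Pi\big(\sqrt n\|m(\eta)-m(\eta_0)\|>M_n\mid\Dn\big)=o_{\Prob_0}(1)\quad\text{whenever }M_n\to\infty .
\]
Theorem~\ref{thm:bvm}, together with Theorem~\ref{thm:lower} for $\omega_n=(\sqrt n\,\eps_n)^{-1/2}$, gives the thresholds.

\begin{corollary}[$\sqrt n$-Consistency]
The class $\cS_\beta$ is regular if and only if $\beta\ge\alpha+p/2$. The class $\cL_\beta$ is regular if and only if $\beta>\alpha+p/2$. The class $\cG_\beta$ is regular if $\beta>\alpha+p$ and is not regular if $\beta<\alpha+p$.
\end{corollary}

When the parameter is identifiable, Theorem~\ref{thm:bvm} transfers to it.

\begin{corollary}[Calibration Parameter]\label{cor:theta}
Suppose that \textup{(W)} holds and $\Theta\subset\R^q$. Suppose also that $\theta\mapsto y^s(\cdot,\theta)$ is injective and differentiable in $L_2$, and that the Gram matrix $W(\theta)$ of its $q$ partial derivatives is always nonsingular. Then, for $\Pi$-almost every $\eta_0$, both conclusions of Theorem~\ref{thm:bvm} hold with $\theta^*$ in place of $m$. The limiting covariance is $\sigma^2JA^2J^*$, where
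\[
Jv=W(\theta^*_{\eta_0})^{-1}\int_\Omega v(x)\frac{\partial y^s}{\partial\theta}(x,\theta_{\eta_0}^*)\,\mathrm dx .
\]
\end{corollary}

Indeed, the inverse of the model map is continuous by compactness. Hence $\theta^*_\eta-\theta^*_{\eta_0}=J\{m(\eta)-m(\eta_0)\}+o(\|m(\eta)-m(\eta_0)\|)$, and the delta method applies. Where A1--A4 also hold, the implicit function theorem identifies the covariance with the matrix $4\sigma^2V_{\eta_0}^{-1}WV_{\eta_0}^{-1}$ of \citet{XX}.

\begin{remark}[Mode of convergence]
The operator $A$ may be singular or zero. Total variation cannot replace $d_{\mathrm{BL}}$ in Theorem~\ref{thm:bvm}: if $\K$ is a circle, the posterior is a continuous law on a circle, whereas its limit is carried by a line.
\end{remark}

\section{Least Favorable Computer Models}\label{sec:examples}

The models in Theorem~\ref{thm:lower} choose one codeword in each of infinitely many frequency bands. Calibration selects the codeword that is most correlated with the system. In a band of dimension $d$ there are exponentially many competitors, and identifying the best one takes about $d$ times as many observations as estimating the band to constant relative accuracy.

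Take integers $1\le d_l\le k_l$ with $2k_l\le k_{l+1}$, and summable amplitudes $a_l>0$. Let
\[
\mathcal V_l=\mathrm{span}\{\phi_j:k_l<j\le k_l+d_l\}.
\]
These spaces are orthogonal to one another and to $\phi_1$. Let $\C_l$ be a maximal subset of the $L_2$-unit sphere of $\mathcal V_l$ with pairwise distances at least $1$. A volume comparison gives $N_l:=|\C_l|\le3^{d_l}$.

Define a $1$-periodic curve $\gamma_l$ in the convex hull of $\C_l$ as follows. It equals the $i$th codeword on $[i/N_l,(i+1/2)/N_l]$, for $i=0,\ldots,N_l-1$. On each remaining interval it moves along the segment to the next codeword, using a fixed increasing $C^\infty$ transition function whose derivatives all vanish at the endpoints. Put $L_1=1$ and $L_{l+1}=2N_lL_l$. For $\theta\in[0,1]$ and a constant $D$, set
\begin{equation}\label{eq:model}
y^s(\cdot,\theta)=\{D+\chi(\theta)\}\phi_1+\sum_{l\ge1}a_l\gamma_l(L_l\theta),\qquad
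\chi(\theta)=\frac12\sum_{l\ge1}a_l^2\big\{1-\|\gamma_l(L_l\theta)\|^2\big\}.
\end{equation}
The nonnegative term $\chi$ keeps the projection away from the connecting segments. Let $c_l(\eta)$ be the maximizer of $\ip\eta c$ over $c\in\C_l$. It is unique for $\Pi$-almost every $\eta$.

\begin{lemma}[Form of the Projection]\label{lem:proj}
For $\Pi$-almost every $\eta$ in $\mathcal O=\{\eta:\ip\eta{\phi_1}\le D-1\}$,
\[
m(\eta)=D\phi_1+\sum_la_lc_l(\eta).
\]
If $\Theta$ is restricted to the compact set $\{\theta\in[0,1]:\gamma_l(L_l\theta)\in\C_l\text{ for all }l\}$, this holds for $\Pi$-almost every $\eta\in L_2$.
\end{lemma}

\begin{lemma}[Difficulty of Decoding]\label{lem:decode}
Let $\eta_0\sim\Pi$, and suppose that $n\kappa_{k_l}^2\ge\sigma^2$. Every estimator $\widehat c$ based on $\Dn$ satisfies
\[
\Prob\{\widehat c=c_l(\eta_0)\}\le2\exp\Big(-\frac{c\,\sigma^2d_l}{n\kappa_{k_l}^2}\Big)+C\exp\big(-cn^{(2\alpha-p)/(2\alpha+p)}\big),
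\]
where $C,c>0$ depend only on the prior and $\sigma$.
\end{lemma}

The three rates in \eqref{eq:rates} correspond to three choices of the band dimension. Smooth dependence on $\theta$ leaves room for a slowly growing $d_l$. Lipschitz dependence in $L_2$ allows $d_l\asymp\log k_l$, and continuity allows $d_l=k_l$.

\section{Conclusion and Discussion}\label{sec:disc}

At prior-typical systems, smoothness of the model outputs can replace the geometric conditions in the BvM theorem for projected calibration. Below the thresholds found here, no method restores the $\sqrt n$-rate for the whole class, and the projected posterior is already rate optimal.

Some limits of these results should be kept in mind. Draws from $\Pi$ lie in $H^{\alpha'}$ for every $\alpha'<\alpha$, but not in $H^\alpha$. Theorem~\ref{thm:bvm} therefore does not contain the theorem of \citet{XX}, which concerns each sufficiently smooth system satisfying A1--A4. Remark~\ref{rem:smooth} gives an almost-everywhere version inside their smoothness class. In our two Lipschitz examples the derivative in $\theta$ vanishes at the minimizer, so they do not show that (W) is needed under the additional assumptions of Corollary~\ref{cor:theta}. Below the thresholds, our upper bounds are averages over the prior.

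The endpoint class $\cG_{\alpha+p}$ remains open: we do not know whether the logarithm in Theorem~\ref{thm:upper}(iii) can be removed. Finally, all the results concern the exact global projection, and we have not considered the cost of computing it.

\appendix
\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Auxiliary Results}

We write $\lesssim$ and $\asymp$ for inequalities up to constants. The following standard facts will be used.
\begin{itemize}
\item[(F1)] \emph{Sobolev spaces} \citep{Wen,ET}. We have $\kappa_j\asymp j^{-\mu/p}$, and the prior covariance operator maps $L_2$ boundedly into $H^{2\mu}$. For $0\le a\le b$,
\[
\|v\|_{H^a}\lesssim\|v\|^{1-a/b}\|v\|_{H^b}^{a/b},\qquad
\|v\|_\infty\lesssim\|v\|^{1-p/(2\mu)}\|v\|_\HH^{p/(2\mu)} .
\]
By interpolation, $\|v\|^2_{H^a}\asymp\sum_j\kappa_j^{-2a/\mu}v_j^2$ for $0\le a\le\mu$. For $\beta>\mu$, the metric entropy in $\HH$ of the unit ball of $H^\beta$ at radius $t$ is $O(t^{-p/(\beta-\mu)})$.

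\item[(F2)] \emph{Splines} \citep[Chapter~3]{Coh}. Let $P_l$ be the $L_2$-projection onto the tensor-product splines with simple knots of spacing $2^{-l}$ and a fixed, sufficiently high degree. These spaces are nested and have dimension $O(2^{lp})$. Uniformly in $l$,
\[
\|v-P_lv\|\lesssim2^{-l\beta}\|v\|_{H^\beta},\qquad
\|P_lv\|_\HH\lesssim2^{l\mu}\|P_lv\|,\qquad
\|P_lv\|_\HH\lesssim\|v\|_\HH .
\]

\item[(F3)] \emph{Gaussian comparison.} Let $G_1,G_2$ be centered Gaussian elements of $L_2$ with $\var\ip{G_1}g\le\var\ip{G_2}g$ for all $g$. Then $\E f(G_1)\le\E f(G_2)$ for every convex Lipschitz $f$. This is Jensen's inequality, since $G_2$ has the law of $G_1$ plus an independent centered Gaussian element.

\item[(F4)] \emph{Dudley's and L\'evy's inequalities} \citep{LT}. If $S$ lies in the centered $\HH$-ball of radius $R$ and has covering numbers $N(t)$ in $\HH$, then $w(S)\lesssim\int_0^R\sqrt{\log 2N(t)}\,\mathrm dt$. For partial sums $S_k$ of independent symmetric vectors and any seminorm, $\E\max_{k\le N}\|S_k\|\le2\E\|S_N\|$.

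\item[(F5)] \emph{Hypercontractivity} (\citealp{Nel}; \citealp[Chapter~5]{Jan}). If $(X,Y)$ are jointly Gaussian vectors with largest canonical correlation $\varrho$, then
\[
\Prob(X\in S,\,Y\in S')\le\{\Prob(X\in S)\Prob(Y\in S')\}^{1/(1+\varrho)}
\]
for all Borel sets $S,S'$.

\item[(F6)] \emph{Hopf's maximal inequality} \citep{Kre}. If a Markov operator $S$ preserves $\Pi$, then for $g\in L_1(\Pi)$ and $x>0$,
\[
\Pi\Big(\sup_{k\ge1}\frac1k\sum_{i=0}^{k-1}S^ig>x\Big)\le\frac{\|g\|_{L_1(\Pi)}}x .
\]

\item[(F7)] \emph{Alexandrov's theorem} \citep[Section~6.4]{EG}. A convex function on $\R^d$ has a second-order Taylor expansion at Lebesgue-almost every point.
\end{itemize}

Define the convex Lipschitz function $F$ and its first-order remainder by
\[
F(\eta)=\max_{v\in\K}\{\ip\eta v-\|v\|^2/2\},\qquad
B_\eta(u)=F(\eta+u)-F(\eta)-\ip{m(\eta)}u .
\]
The maximizers are exactly the nearest points of $\K$ to $\eta$, and each is a subgradient of $F$ at $\eta$. Thus $B_\eta$ is convex, $m(\eta+u)-m(\eta)$ is a subgradient of $B_\eta$ at $u$, and
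\begin{equation}\label{eq:Bcrude}
0\le B_\eta(u)\le\sup_{v\in\K^\circ}\ip uv .
\end{equation}

\begin{lemma}\label{lem:pot}
Under any Gaussian law on $L_2$ with injective covariance, almost every $\eta$ has a unique nearest point in $\K$, and $F$ has G\^ateaux derivative $m(\eta)$ at $\eta$.
\end{lemma}

\begin{proof}
A convex function on a line is differentiable outside a countable set. By Fubini's theorem, $F$ almost surely has a partial derivative along every element of an eigenbasis of the covariance. These derivatives determine the subgradient, so the subdifferential is a singleton.
\end{proof}

\begin{lemma}\label{lem:W}
Condition \textup{(W)} holds in $\cS_\beta$ for $\beta\ge\mu$, in $\cL_\beta$ for $\beta>\mu$, and in $\cG_\beta$ for $\beta>\alpha+p$. It also holds if $\Theta\subset\R^q$ is convex and the first $\theta$-derivatives of the model are bounded in $\HH$.
\end{lemma}

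\begin{proof}
In the third case, (F1) bounds the entropy of $\K^\circ$ in $\HH$ by a multiple of $t^{-p/(\beta-\mu)}$, and $p/(\beta-\mu)<2$. In the other cases, $\|y^s(\cdot,\theta)-y^s(\cdot,\theta')\|_\HH$ is bounded by a constant times a positive power of $|\theta-\theta'|$; for $\cL_\beta$ this follows by interpolation. The entropy is then $O(\log(1/t))$. In all cases $\K^\circ$ is totally bounded in $\HH$ and has a finite entropy integral. The projections $Q_d^\perp$ are contractions in $\HH$ and tend to zero uniformly on $\K^\circ$. Now apply (F4).
\end{proof}

To describe the posterior, we use the penalized inner product familiar from smoothing splines \citep{SC}. Put
\[
\lambda=\sigma^2/n,\qquad\nu_n=n^{p/(2\alpha+p)},\qquad\rho_j=\kappa_j^2/(\kappa_j^2+\lambda),
\]
and equip $\HH$ with $\ip uv_\lambda=\ip uv+\lambda\ip uv_\HH$. For $g\in L_2$ let $g_\lambda=\sum_j\rho_jg_j\phi_j$. Then $\ip{g_\lambda}v_\lambda=\ip gv$ and $\|g_\lambda\|_\lambda^2=\sum_j\rho_jg_j^2\le\|g\|^2$. Define $K_x\in\HH$ and the invertible operator $T$ by
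\[
\ip{K_x}v_\lambda=v(x),\qquad
\ip{Tu}v_\lambda=\frac1n\sum_{i=1}^nu(x_i)v(x_i)+\lambda\ip uv_\HH .
\]
Norms of $T$ and $T-I$ refer to $\ip\cdot\cdot_\lambda$. Let $X=(x_i)_{i\le n}$. The usual Gaussian conditioning formulas say that a posterior draw is $\widetilde\eta+\xi$, where
\begin{equation}\label{eq:post}
\widetilde\eta=T^{-1}\frac1n\sum_{i=1}^ny_iK_{x_i},\qquad
\var(\ip\xi g\mid X)=\lambda\ip{g_\lambda}{T^{-1}g_\lambda}_\lambda .
\end{equation}
Given $X$, the element $\xi$ is centered Gaussian and independent of the responses. Its covariance is injective.

\begin{lemma}\label{lem:design}
We have $\sup_x\|K_x\|_\lambda^2\lesssim\nu_n$ and $\E\|T-I\|\lesssim\nu_n/\sqrt n\to0$. The event $\En=\{\|T-I\|\le1/2\}$ satisfies $\Prob(\En^c)\le C\exp(-cn^{(2\alpha-p)/(2\alpha+p)})$. On $\En$,
\begin{equation}\label{eq:var}
\frac23\lambda\sum_j\rho_jg_j^2\le\var(\ip\xi g\mid X)\le2\lambda\|g\|^2\qquad(g\in L_2).
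\end{equation}
\end{lemma}

\begin{proof}
By (F1), $\|v\|_\infty^2\lesssim\lambda^{-p/(2\mu)}\|v\|_\lambda^2$, which is the first claim. The operator $T-I$ is the centered average of the independent operators $K_{x_i}\otimes K_{x_i}$, whose Hilbert--Schmidt norms are $O(\nu_n)$. Its expected Hilbert--Schmidt norm is therefore $O(\nu_n/\sqrt n)$. The bounded differences inequality gives $\Prob(\En^c)\le C\exp(-cn/\nu_n^2)$. Finally, \eqref{eq:var} follows from \eqref{eq:post}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Fix a codeword in $\C_l$. Every interval $[i/L_l,(i+1)/L_l]$ contains an interval $[i'/L_{l+1},(i'+1)/L_{l+1}]$ on which $\gamma_l(L_l\theta)$ equals that codeword. By nesting these intervals, every sequence of codewords is realized at some $\theta\in[0,1]$. At such a point $\chi(\theta)=0$.

By orthogonality and the definition of $\chi$, up to a term that does not depend on $\theta$,
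\[
\|\eta-y^s(\cdot,\theta)\|^2=2\chi(\theta)\{D-1-\ip\eta{\phi_1}\}+\chi(\theta)^2-2\sum_la_l\ip\eta{\gamma_l(L_l\theta)} .
\]
For $\eta\in\mathcal O$, the first two terms are nonnegative. Since $\gamma_l$ lies in the convex hull of $\C_l$, the last term is minimal exactly when $\gamma_l(L_l\theta)=c_l(\eta)$ for all $l$. The first two terms then vanish. On the restricted parameter set they vanish for every $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Write $k=k_l$ and $d=d_l$, and let $z$ be the projection of $\eta_0$ onto $\mathcal V_l$. Its coordinates are independent, with standard deviations between $\kappa_{2k}$ and $\kappa_k$. By (F1), $\kappa_k/\kappa_{2k}$ is bounded.

Since $\C_l$ is maximal, some codeword is within distance $1$ of $z/\|z\|$. Thus $\ip z{c_l(\eta_0)}\ge\|z\|/2$. For $v\in\C_l$, it follows that
\[
\pi_v:=\Prob\{c_l(\eta_0)=v\}\le\Prob\big(\|z\|^2\le\kappa_{2k}^2d/4\big)+\Prob\big(\ip zv\ge\kappa_{2k}\sqrt d/4\big)\le2e^{-c'd}
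\]
for a constant $c'>0$.

Condition on a design in $\En$ and on any randomization used by $\widehat c$. The vector $z$ and the responses are jointly Gaussian. For $g\in\mathcal V_l$, \eqref{eq:var} and $\lambda\le\kappa_k^2$ give
\[
\var(\ip zg\mid\Dn)\ge\frac23\sum_j\frac{\lambda}{\lambda+\kappa_j^2}\,\kappa_j^2g_j^2\ge\frac{\lambda}{3\kappa_k^2}\var\ip zg .
\]
Their largest canonical correlation $\varrho$ therefore satisfies
\[
\frac{1-\varrho}{1+\varrho}\ge\frac{1-\varrho^2}4\ge\frac{\lambda}{12\kappa_k^2}.
\]
Let $q_v$ be the conditional probability that $\widehat c=v$. By (F5) and H\"older's inequality, the conditional probability of correct decoding is at most
\begin{align*}
\sum_v(\pi_vq_v)^{1/(1+\varrho)}
&\le\big(\max_v\pi_v\big)^{(1-\varrho)/(1+\varrho)}\sum_v\pi_v^{\varrho/(1+\varrho)}q_v^{1/(1+\varrho)}\\
&\le2\exp\{-c'd\lambda/(12\kappa_k^2)\}.
\end{align*}
Adding $\Prob(\En^c)$ completes the proof.
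\end{proof}

\noindent\textbf{Step 1: Choice of the parameters.}
Choose $D$ so that $\Pi(\mathcal O)\ge1-\delta$. Set
\[
a_l=b_lk_l^{-\beta/p},\qquad n_l=\Big\lceil\frac{\sigma^2d_l}{l\kappa_{k_l}^2}\Big\rceil,
\]
with $d_l$ and $b_l$ given by
\[
\begin{array}{c|ccc}
&\cS_\beta&\cL_\beta&\cG_\beta\\\hline
d_l&l&\lfloor\beta\log k_l/(p\log3)\rfloor&k_l\\
b_l&(2\cdot3^lL_l)^{-l}&2^{-l}/L_l&2^{-l}
\end{array}
\]
The integers $k_l$ are chosen recursively. Note that $b_l\le2^{-l}$ is determined before $k_l$.

For all sufficiently large $k_l$, we have $k_l\ge2k_{l-1}$, $l\le d_l\le k_l$, $\sigma^2\ge\kappa_{k_l}^2$, $n_l>n_{l-1}$ and $\log n_l\asymp\log k_l$. Since $n_l\asymp d_lk_l^{2\mu/p}/l$, the three columns give, respectively,
\[
k_l^{-\beta/p}\asymp n_l^{-\beta/(2\mu)},\qquad
k_l^{-\beta/p}\asymp\Big(\frac{\log n_l}{ln_l}\Big)^{\beta/(2\mu)},\qquad
k_l^{-\beta/p}\asymp(ln_l)^{-\beta/(2\alpha+2p)} .
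\]
In each case $a_l\gtrsim b_ll^{-1/2}\eps_{n_l}$. As $\omega_n\to0$, we can choose $k_l$ so large that, in addition,
\begin{equation}\label{eq:gap}
\omega_{n_l}\eps_{n_l}<a_l/2 .
\end{equation}

\noindent\textbf{Step 2: Membership in the class.}
By (F1), $\phi_1\in H^{2\mu}$ and $\|v\|_{H^{2\mu}}\lesssim\kappa_{2k_l}^{-2}\|v\|$ for $v\in\mathcal V_l$. Since $\beta\le2\mu$, interpolation gives $\|v\|_{H^\beta}\lesssim k_l^{\beta/p}\|v\|$ on $\mathcal V_l$. Hence $a_l\gamma_l(L_l\theta)$ has $H^\beta$-norm $O(b_l)$. The model \eqref{eq:model} is thus continuous into $H^\beta$ and belongs to $\cG_\beta$.

The $i$th derivatives in $\theta$ of $\gamma_l(L_l\theta)$, in $L_2$, and of $\|\gamma_l(L_l\theta)\|^2$ are bounded by $C_iL_{l+1}^i$. Also $L_{l+1}\le2\cdot3^{d_l}L_l$. In the second column, $3^{d_l}\le k_l^{\beta/p}$, so $a_lL_{l+1}\le2^{1-l}$ and the model is Lipschitz into $L_2$. In the first column, $\sum_lb_lL_{l+1}^i<\infty$ for every $i$, so the model is infinitely differentiable into $H^\beta$.

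\medskip\noindent\textbf{Step 3: Conclusion.}
Given $\widehat m_{n_l}$, project it onto $\mathcal V_l$, divide by $a_l$, and let $\widehat c$ be a nearest codeword. For almost every $\eta_0\in\mathcal O$, Lemma~\ref{lem:proj} and the separation of $\C_l$ show that $\|\widehat m_{n_l}-m(\eta_0)\|<a_l/2$ implies $\widehat c=c_l(\eta_0)$. Our choices ensure that $n_l\kappa_{k_l}^2\ge\sigma^2$ and $\sigma^2d_l/(n_l\kappa_{k_l}^2)\ge l/2$. By Lemma~\ref{lem:decode} and Tonelli's theorem,
\[
\int_{\mathcal O}\sum_l\Prob_0\big(\|\widehat m_{n_l}-m(\eta_0)\|<a_l/2\big)\,\Pi(\mathrm d\eta_0)<\infty .
\]
The summands therefore tend to zero for almost every $\eta_0\in\mathcal O$, and \eqref{eq:gap} gives the theorem. For the restricted parameter set of Lemma~\ref{lem:proj}, integrate over all of $L_2$. \qed

\begin{remark}[Every sample size]
If the model may depend on $n$, the lower bound holds for all large $n$ with no factor $\omega_n$. Take $\delta=1/2$, and keep only one level $l$ of the construction, with $L_l=1$. Fix $l$ so large that the first term in Lemma~\ref{lem:decode} is at most $1/4$ at sample size $n_l$. Choose $k_l$ so that $n\le n_l\lesssim n$. Any estimator based on $n$ observations can be applied to $n_l$ observations, so its prior-averaged risk is at least $(1/4-o(1))a_l/2\gtrsim\eps_n$. By Step~2, the constants defining the class stay bounded. Thus $\eps_n$ is the exact order of the worst optimal prior-averaged risk, over the models on $[0,1]$ whose constants obey a fixed, sufficiently large bound.
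\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}

Draw $\eta_0$ from $\Pi$, generate $\Dn$, and draw $\eta$ from the posterior. Both $\eta_0$ and $\eta$ have marginal law $\Pi$, and given $\Dn$ they are independent posterior draws. Let $v^{(1)},\ldots,v^{(k)}$ be an $L_2$-orthonormal basis of the range of $P$. Let $z,z'$ be independent standard Gaussian vectors in that range, independent of everything else. Write $w=w(P\K)$ and $r=\sup_{v\in\K}\|v-Pv\|$.

\medskip\noindent\textbf{Step 1: The mean remainder.}
Represent $\eta=\sum_j\kappa_jZ_j\phi_j$ and define $U$ with the same $Z_j$. Then $\mathrm{cov}(\ip\eta g,U(v))=\ip gv$. For $t>0$ put $\eta^\sharp=\eta+(t/2)\sum_iU(v^{(i)})v^{(i)}$. For every $g\in L_2$,
\[
\var\ip{\eta^\sharp}g=\var\ip\eta g+t\|Pg\|^2+\frac{t^2}4\|Pg\|_\HH^2\ge\var\ip{\eta+\sqrt t\,z}g .
\]
Also $F(\eta^\sharp)\le F(\eta)+(t/2)\sup_{v\in\K}U(Pv)$. By (F3),
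\begin{equation}\label{eq:meanB}
\E B_\eta(\sqrt t\,z)=\E F(\eta+\sqrt t\,z)-\E F(\eta)\le tw/2 .
\end{equation}

\noindent\textbf{Step 2: Sensitivity to independent noise.}
Let $\Delta(\eta)=m(\eta+\sqrt\lambda\,z)-m(\eta)$. This is a subgradient of the nonnegative function $B_\eta$ at $\sqrt\lambda\,z$, so
\[
\sqrt\lambda\,\ip{\Delta(\eta)}{z'}_+\le B_\eta\big(\sqrt\lambda(z+z')\big).
\]
Take expectations and use \eqref{eq:meanB} with $t=2\lambda$. This gives $\E\|P\Delta(\eta)\|\le\sqrt{2\pi\lambda}\,w$, and hence
\begin{equation}\label{eq:Delta}
\E\|\Delta(\eta)\|\le\sqrt{2\pi\lambda}\,w+2r .
\end{equation}

\noindent\textbf{Step 3: Sensitivity to posterior resampling.}
Consider
\begin{equation}\label{eq:f}
f(\eta)=F(\eta+\sqrt\lambda\,z)-F(\eta)=\sqrt\lambda\,\ip{m(\eta)}z+B_\eta(\sqrt\lambda\,z).
\end{equation}
We apply the rotation argument of Maurey and Pisier \citep{Pis}, conditionally on $z$ and on data in $\En$. Write $\eta_0=\widetilde\eta+\xi_0$ and $\eta=\widetilde\eta+\xi$, and put $G_t=\widetilde\eta+\xi_0\cos t+\xi\sin t$. For each $t$, the element $G_t$ has the posterior law. Its velocity $\dot G_t$ is independent of it and has the law of $\xi$.

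The function $f$ is Lipschitz, and by Lemma~\ref{lem:pot} it almost surely has G\^ateaux derivative $\Delta(G_t)$ at $G_t$. By Fubini's theorem, almost surely,
\[
f(\eta)-f(\eta_0)=\int_0^{\pi/2}\ip{\Delta(G_t)}{\dot G_t}\,\mathrm dt .
\]
Use the upper bound in \eqref{eq:var} and then remove the conditioning. We obtain
\[
\E\big[|f(\eta)-f(\eta_0)|\,1_{\En}\big]\le\frac\pi2\sqrt{2\lambda}\;\E\|\Delta(\eta)\| .
\]
Averaging over $z$ in \eqref{eq:f}, and using \eqref{eq:meanB} for both $\eta$ and $\eta_0$, yields
\[
\sqrt{2\lambda/\pi}\;\E\big[\|P\{m(\eta)-m(\eta_0)\}\|\,1_{\En}\big]\le\frac\pi2\sqrt{2\lambda}\;\E\|\Delta(\eta)\|+\lambda w .
\]
The component of $m(\eta)-m(\eta_0)$ orthogonal to the range of $P$ has norm at most $2r$. Together with \eqref{eq:Delta} and Lemma~\ref{lem:design}, this proves \eqref{eq:oracle}.

\medskip\noindent\textbf{Step 4: The rates.}
Take $P=P_l$ from (F2), so that $r\lesssim2^{-l\beta}$, and set $P_{-1}=0$. A set of $\HH$-radius $R$ in a space of dimension $d$ has width at most $R\sqrt d$. For a model in $\cG_\beta$, therefore,
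\[
w(P_l\K)\le\sum_{i=0}^lw\big((P_i-P_{i-1})\K\big)\lesssim\sum_{i=0}^l2^{i(\alpha+p-\beta)} .
\]
Choosing $2^{l(\alpha+p)}\asymp\sqrt n$ proves all three assertions about $\cG_\beta$.

Now let $\beta\le\mu$. By (F2), $\|P_lv\|_\HH\lesssim2^{l(\mu-\beta)}\|v\|_{H^\beta}$; for $\beta<\mu$ this follows by summing over the levels $i\le l$. In $\cS_\beta$, both the radius and the Lipschitz constant of $\theta\mapsto P_ly^s(\cdot,\theta)$ in $\HH$ are $O(2^{l(\mu-\beta)})$. By (F4), the width has the same bound. Choose $2^{l\mu}\asymp\sqrt n$.

In $\cL_\beta$, the radius has the same bound and the Lipschitz constant is $O(2^{l\mu})$. Hence (F4) gives $w(P_l\K)\lesssim2^{l(\mu-\beta)}\sqrt l$. Choose $2^{l\mu}\asymp\sqrt{n/\log n}$.

Finally, in $\cL_\beta$ with $\beta>\mu$, the model is H\"older continuous into $\HH$, so $w(\K)<\infty$. Take $P=Q_d$, use $w(Q_d\K)\le w(\K)$, and let $d\to\infty$. \qed

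\section{Proof of Theorem~\ref{thm:bvm}}

Assume (W). Alexandrov's theorem controls $F$ in finitely many directions. The main task is to control the remaining directions under Gaussian noise whose covariance is small in operator norm, although its trace may be much larger. For $\eta_0=\sum_j\kappa_jZ_j\phi_j$, write $B=B_{\eta_0}$ and define
\[
U_d^*=\sup_{k>d}\,\sup_{v\in\K^\circ}\Big|\sum_{d<j\le k}Z_jv_j/\kappa_j\Big|,\qquad
M_d=\sup_{t>0}\,\sup_G\frac{\E B(G)}t .
\]
Here $G$ ranges over the centered Gaussian elements of $E_d^\perp$ with covariance at most $tI$, and $\eta_0$ is held fixed in the expectation. By Abel summation,
\begin{equation}\label{eq:abel}
\sup_{v\in\K^\circ}\Big|\sum_{j>d}c_jZ_jv_j/\kappa_j\Big|\le U_d^*\qquad\text{whenever }1\ge c_j\downarrow0 .
\end{equation}
For $u\in E_d^\perp$, take $G=Z'u$ with $Z'$ standard normal. Since $B(Z'u)\ge B(u)$ when $Z'\ge1$, an event of probability greater than $1/7$,
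\begin{equation}\label{eq:quad}
B(u)\le7M_d\|u\|^2\qquad(u\in E_d^\perp).
\end{equation}

\begin{lemma}\label{lem:ae}
For $\Pi$-almost every $\eta_0$, we have $M_0<\infty$, $M_d\to0$ and $U_d^*\to0$. Moreover, there is a positive semidefinite trace-class operator $A$ such that, for every $d$,
\begin{equation}\label{eq:alex}
B(u)=\tfrac12\ip u{Au}+o(\|u\|^2)\qquad\text{as }u\to0\text{ in }E_d .
\end{equation}
\end{lemma}

\begin{proof}
Since $\K$ is bounded, (W) implies that every $w_d$ is finite. L\'evy's and Jensen's inequalities give $\E_\Pi U_d^*\le2w_d$. As $U_{d'}^*\le2U_d^*$ for $d'\ge d$, it follows that $U_d^*\to0$ almost surely.

Fix $d$ and $v^{(0)}\in\K$, and let $\bar F=F-\ip\cdot{v^{(0)}}$. This is a maximum of affine functions with slopes in $\K^\circ$. With new independent standard normal variables $Z_j'$, put
\[
\Lambda_t\eta_0=\sum_{j>d}(1-e^{-t/\kappa_j^2})\kappa_jZ_j\phi_j,\qquad
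G_t=\sum_{j>d}\kappa_j(1-e^{-2t/\kappa_j^2})^{1/2}Z_j'\phi_j .
\]
The operators $S_tf(\eta_0)=\E f(\eta_0-\Lambda_t\eta_0+G_t)$ form an Ornstein--Uhlenbeck semigroup that preserves $\Pi$. Applying \eqref{eq:abel} with $c_j=(\kappa_j^2/t)(1-e^{-t/\kappa_j^2})$ gives
\begin{equation}\label{eq:drift}
\sup_{v\in\K^\circ}|\ip{\Lambda_t\eta_0}v|\le tU_d^* .
\end{equation}

The function $g_\tau=(S_\tau\bar F-\bar F)/\tau$ has mean zero under $\Pi$. By convexity and \eqref{eq:drift}, $g_\tau\ge-U_d^*$. Hence $\|g_\tau\|_{L_1(\Pi)}\le4w_d$. Its ergodic averages under $S_\tau$ are $(S_{k\tau}\bar F-\bar F)/(k\tau)$. Apply (F6) and let $\tau=2^{-i}\downarrow0$. We get
\[
\Pi(S_d^*>x)\le4w_d/x,\qquad S_d^*:=\sup_t\,(S_t\bar F-\bar F)/t,
\]
where $t$ ranges over the positive dyadic rationals. For such $t$, \eqref{eq:drift} also gives
\[
\E\bar F(\eta_0+G_t)-\bar F(\eta_0)\le t(S_d^*+U_d^*).
\]

Let $G$ be a centered Gaussian element of $E_d^\perp$ with covariance at most $(t/2)I$. If $j>d$ and $\kappa_j^2\ge t$, the $j$th coordinate of $G_t$ has variance at least $t/2$. Hence, for each $k$, the covariance of $Q_kG$ is at most that of $G_t+G'$, where
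\[
G'=\sqrt t\sum_{d<j\le k,\ \kappa_j^2<t}Z_j''\phi_j
\]
is built from further independent standard normal variables. In this sum $\sqrt t\le t/\kappa_j$, so (F3) gives $\E\sup_{v\in\K^\circ}\ip{G'}v\le tw_d$. Using (F3) again,
\[
\E B(Q_kG)\le\E\bar F(\eta_0+G_t+G')-\bar F(\eta_0)\le t(S_d^*+U_d^*+w_d).
\]
Let $k\to\infty$, and approximate an arbitrary $t$ from above by dyadic rationals. This shows that $M_d\le2(S_d^*+U_d^*+w_d)$. The right side is almost surely finite and tends to zero in probability. Since $M_d$ is nonincreasing, $M_d\to0$ almost surely.

By (F7) and Fubini's theorem, almost surely $B(u)=\frac12\ip u{A_du}+o(\|u\|^2)$ on every $E_d$, for positive semidefinite matrices $A_d$. Each $A_d$ is the leading block of $A_{d+1}$. Fatou's lemma, applied to $B(\sqrt t\sum_{j\le d}Z_j'\phi_j)/t$ as $t\to0$, gives $\tr A_d\le2M_0$. Thus $A_d=Q_dAQ_d$ for a positive semidefinite trace-class operator $A$.
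\end{proof}

Fix $\eta_0$ as in Lemma~\ref{lem:ae}. For random variables $Y_{n,d}$, write $Y_{n,d}\approx0$ if
\[
\lim_{d\to\infty}\limsup_{n\to\infty}\Prob(|Y_{n,d}|>x)=0\quad\text{for all }x>0 .
\]
Say that a sequence $u_n$ of random elements of $L_2$ has a \emph{negligible tail} if $nB(cQ_d^\perp u_n)\approx0$ for every $c\in\R$. By convexity, this property is preserved under sums.

\begin{lemma}\label{lem:lin}
Suppose that $u_n$ has a negligible tail. Suppose also that, for each $d$, $\sqrt nQ_du_n$ converges in law to a centered Gaussian vector with covariance at most $CI$, where $C$ does not depend on $d$. Then
\[
\sqrt n\,\|m(\eta_0+u_n)-m(\eta_0)-A_du_n\|\approx0 .
\]
\end{lemma}

\begin{proof}
Let $B_n(u)=nB(u/\sqrt n)$ and $q_d(u)=\frac12\ip u{A_du}$. By \eqref{eq:alex}, $B_n\to q_d$ uniformly on bounded subsets of $E_d$. For $\|h\|\le1$, split $\sqrt nu_n+h=a+b$ with $a\in E_d$ and $b\in E_d^\perp$. For $0<\vartheta\le1/2$, convexity gives
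\[
(1+\vartheta)B_n\Big(\frac a{1+\vartheta}\Big)-\vartheta B_n\Big(-\frac b\vartheta\Big)
\le B_n(a+b)\le
(1-\vartheta)B_n\Big(\frac a{1-\vartheta}\Big)+\vartheta B_n\Big(\frac b\vartheta\Big).
\]
By convexity and \eqref{eq:quad},
\[
\sup_{\|h\|\le1}B_n(\pm b/\vartheta)\le\tfrac12nB(\pm2Q_d^\perp u_n/\vartheta)+14M_d/\vartheta^2\approx0 .
\]
For fixed $d$, the terms involving $a$ equal $q_d(a)/(1\pm\vartheta)+o_{\Prob}(1)$, uniformly in $h$. Furthermore, $q_d(a)\le2q_d(\sqrt nu_n)+\|A\|$, and the limit law of $2q_d(\sqrt nu_n)$ has mean at most $C\tr A$. Letting $n\to\infty$, then $d\to\infty$, and then $\vartheta\to0$, we conclude that
\[
\Xi_{n,d}:=\sup_{\|h\|\le1}\big|B_n(\sqrt nu_n+h)-q_d(\sqrt nu_n+h)\big|\approx0 .
\]
The vector $\Delta_n=\sqrt n\{m(\eta_0+u_n)-m(\eta_0)\}$ is a subgradient of $B_n$ at $\sqrt nu_n$. Therefore
\[
\ip{\Delta_n-\sqrt nA_du_n}h\le\tfrac12\|A\|\|h\|^2+2\Xi_{n,d}\qquad(\|h\|\le1).
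\]
Hence $\|\Delta_n-\sqrt nA_du_n\|\le\|A\|x/2+2\Xi_{n,d}/x$ for every $x\in(0,1]$, which proves the lemma.
\end{proof}

We now verify the hypotheses of Lemma~\ref{lem:lin} for $\widetilde\eta-\eta_0$ and $\widetilde\eta+\xi-\eta_0$.

\medskip\noindent\textbf{Step 1: Decomposition of the error.}
Fix $\alpha'\in(p/2,\alpha)$. Since $\sum_j\kappa_j^{2-2\alpha'/\mu}<\infty$, we may assume that $\eta_0\in H^{\alpha'}$. Put $r_n=\eta_0-(\eta_0)_\lambda$. By (F1), dominated convergence and the Sobolev embedding,
\[
\|r_n\|\lesssim n^{-\alpha'/(2\mu)},\qquad\|r_n\|_\infty\lesssim\|r_n\|_{H^{\alpha'}}\to0 .
\]
Define
\[
\zeta=\frac1n\sum_ie_iK_{x_i},\qquad
\zeta'=\frac1n\sum_ir_n(x_i)K_{x_i}-\E\{r_n(x_1)K_{x_1}\}.
\]
From \eqref{eq:post} and $\lambda\ip{(\eta_0)_\lambda}v_\HH=\ip{r_n}v$, we get $T\{\widetilde\eta-(\eta_0)_\lambda\}=\zeta+\zeta'$. Thus
\begin{equation}\label{eq:dec}
\widetilde\eta-\eta_0=-r_n+T^{-1}\zeta+\zeta'+(T^{-1}-I)\zeta' .
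\end{equation}

\noindent\textbf{Step 2: The four terms, and $\xi$, have negligible tails.}
The $j$th coordinate of $r_n$ is $\lambda\rho_jZ_j/\kappa_j$. By \eqref{eq:Bcrude} and \eqref{eq:abel},
\[
nB(cQ_d^\perp r_n)\le|c|\sigma^2U_d^*\to0\qquad(d\to\infty).
\]

Given $X$, the element $T^{-1}\zeta$ is centered Gaussian, and
\[
\var(\ip{T^{-1}\zeta}g\mid X)=\frac\lambda n\sum_i(T^{-1}g_\lambda)(x_i)^2\le\lambda\ip{g_\lambda}{T^{-1}g_\lambda}_\lambda .
\]
On $\En$, both $T^{-1}\zeta$ and $\xi$ therefore have covariance at most $2\lambda I$. For either of them, the conditional mean of $nB(cQ_d^\perp\,\cdot\,)$ is at most $2c^2\sigma^2M_d$.

For $\zeta'$, symmetrization and Jensen's inequality give
\[
\E B(cQ_d^\perp\zeta')\le\E B\Big(\frac{c\sqrt{2\pi}}nQ_d^\perp\sum_iZ_i'r_n(x_i)K_{x_i}\Big).
\]
Given $X$, the argument on the right is Gaussian with covariance at most $2\pi c^2\|r_n\|_\infty^2\|T\|n^{-1}I$. Since $\E\|T\|$ is bounded, $\E\,nB(cQ_d^\perp\zeta')\lesssim c^2M_d\|r_n\|_\infty^2$.

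Finally, $\E\|\zeta'\|_\lambda^2\lesssim\nu_n\|r_n\|^2/n$. By Lemma~\ref{lem:design},
\[
\sqrt n\,\|(T^{-1}-I)\zeta'\|=O_\Prob\big(\nu_n^{3/2}n^{-1/2}\|r_n\|\big)=O_\Prob\big(n^{(p-\alpha-\alpha')/(2\alpha+p)}\big)=o_\Prob(1).
\]
This term has a negligible tail by \eqref{eq:quad}.

\medskip\noindent\textbf{Step 3: Finite-dimensional limits.}
Let $g=\phi_j$ for a fixed $j$. Then $\ip{r_n}g=O(1/n)$ and $\var\ip{\zeta'}g\le\|r_n\|_\infty^2/n$. Also
\[
\ip{T^{-1}\zeta}g=\frac1n\sum_ie_i(T^{-1}g_\lambda)(x_i),\qquad
\frac1n\sum_i(T^{-1}g_\lambda-g)(x_i)^2\le\|T\|\,\|T^{-1}g_\lambda-g\|_\lambda^2=o_\Prob(1).
\]
It follows from \eqref{eq:dec} that
\[
\sqrt n\,\ip{\widetilde\eta-\eta_0}{\phi_j}=\frac1{\sqrt n}\sum_ie_i\phi_j(x_i)+o_\Prob(1).
\]
Hence $\sqrt nQ_d(\widetilde\eta-\eta_0)$ converges in law to $\mathrm N(0,\sigma^2I_d)$. By \eqref{eq:post}, the covariance of the Gaussian vector $\sqrt nQ_d\xi$ given $\Dn$ tends to $\sigma^2I_d$ in probability. The sum of these two vectors thus has limit $\mathrm N(0,2\sigma^2I_d)$.

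\medskip\noindent\textbf{Step 4: Conclusion.}
Apply Lemma~\ref{lem:lin} to both sequences and subtract. With $\eta=\widetilde\eta+\xi$,
\[
\sqrt n\,\|m(\widetilde\eta)-m(\eta_0)-A_d(\widetilde\eta-\eta_0)\|\approx0,\qquad
Y_{n,d}:=\sqrt n\,\|m(\eta)-m(\widetilde\eta)-A_d\xi\|\approx0 .
\]
Since $A_d\to A$ in Hilbert--Schmidt norm, the first relation and Step~3 prove the first assertion of the theorem. The distance in the second assertion is at most
\[
\E\{\min(2,Y_{n,d})\mid\Dn\}+d_{\mathrm{BL}}\big(\Prob(\sqrt nA_d\xi\in\cdot\mid\Dn),\,\mathrm N(0,\sigma^2A_d^2)\big)+\sigma\|A-A_d\|_{\mathrm{HS}} .
\]
Let $n\to\infty$ and then $d\to\infty$. \qed

\begin{remark}[Smoother systems]\label{rem:smooth}
Keep the prior $\Pi$, and let $\Gamma$ be a Mat\'ern law of roughness greater than $\alpha+p/2$. Its paths lie in $\HH$ and are $\alpha$-H\"older, so they belong to the smoothness class of \citet{XX}. If (W) holds with the eigenpairs and RKHS of $\Gamma$, then Theorem~\ref{thm:bvm} holds for $\Gamma$-almost every $\eta_0$. Indeed, Lemmas~\ref{lem:ae} and~\ref{lem:lin} hold verbatim for $\Gamma$, whose eigenfunctions lie in $\HH$. Steps~2 and~3 use the particular eigenbasis of $\Pi$ only to handle $r_n$. For $\eta_0\in\HH$, dominated convergence gives $\|r_n\|=o(n^{-1/2})$, which suffices in both steps by \eqref{eq:quad}.
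\end{remark}

\end{document}
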